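# Loewner Equations and the Number of Simulations in Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer problems whose nonlinear equality constraints can only be evaluated by simulating a differential equation. Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst solved such problems for monotone and concave functions of one variable. They left open the speed of convergence and the extension to time-dependent partial differential equations. Under such shape assumptions alone, a function with $k$ inputs can require $(c/\varepsilon)^{k/2}$ simulations. We show that their stationary gas model has a much stronger property: it is a Loewner equation, so its pressure map is a Pick function. We prove a multivariate form of this property for a class of evolution equations that includes transient direct current networks and heat equations with power-type absorption and positive controls. If the property holds on a known neighborhood of the input box, then $\binom{k+O(\log(1/\varepsilon))}{k}$ simulations per constraint and one mixed-integer linear problem yield a globally optimal $\varepsilon$-feasible point or a proof of infeasibility. The hidden constant depends only on the relative size of the neighborhood and on the variation of the output. For deterministic methods on this function class, the count is optimal up to a constant power, and for fixed $k$ up to a constant factor.

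## 1. Introduction

Mixed-integer nonlinear problems (MINLPs) are often solved by replacing every nonlinear constraint with a mixed-integer linear (MIP) relaxation. If the nonlinearity is the solution map of a differential equation, this relaxation has to be built from simulation runs. Finitely many runs say nothing about the remaining inputs, so a global method needs some a priori knowledge of the map.

Gugat et al. [9] proposed to use monotonicity and concavity. This knowledge is qualitative: it can be read off the differential equation and involves no Lipschitz constants or derivative bounds. They proved that their decomposition method terminates for functions of one variable and applied it to stationary gas transport. They gave no rate of convergence, and they named time-dependent partial differential equations (PDEs) as the next goal.

Concavity alone cannot give good answers to either question. A time-dependent control has many degrees of freedom, and an equality constraint with a monotone concave function of $k$ inputs can require $(c/\varepsilon)^{k/2}$ simulations for accuracy $\varepsilon$. We therefore ask whether the equations have another qualitative property that removes this barrier.

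The pipe equation of [9] does. After a partial fraction decomposition it is the Loewner equation of conformal mapping theory, driven by the two sonic points. Its solution map therefore preserves the complex upper half-plane. Functions of this kind are called Pick functions. On a half-line their derivatives of all orders alternate in sign, and the method of [9] uses only the first two of these inequalities.

We obtain three results from this observation.

1. The Pick property holds, jointly in any number of inputs, for a class of semilinear evolution equations on every open box of inputs for which the solution exists (Theorem 3). The class contains both stationary pipe models of [9] in the subsonic regime, as well as certain time-dependent network equations and parabolic PDEs.
2. If the black boxes have the Pick property on a known neighborhood of their input box, the MINLP can be solved globally with few simulations and a single MIP (Theorem 1). The state dimension and the time horizon enter only through this neighborhood and the variation of the output.
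3. For deterministic methods on this function class, the number of simulations is optimal up to a constant power (Theorem 2).

For a neighborhood of fixed relative size and outputs of variation at most one, the worst-case numbers of simulations compare as follows.

| Regime | Monotone and concave | Pick |
|---|---|---|
| $k=1$ | $\Omega(\varepsilon^{-1/2})$ | $\Theta(\log(1/\varepsilon))$ |
| $k$ fixed | $\Omega(\varepsilon^{-k/2})$ | $\Theta(\log^k(1/\varepsilon))$ |
| $\varepsilon$ small and fixed, $k\to\infty$ | at least exponential in $k$ | $k^{\Theta(\log(1/\varepsilon))}$ |

These results concern the number of simulations and the size of the MIP, not the time needed to solve it. The transient gas equations are not covered.

Section 2 states the problem and the algorithm and discusses related work. Section 3 contains the upper and lower bounds, and Section 4 treats the differential equations. We conclude in Section 5.

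## 2. Problem Statement and Algorithm

We consider the problem of [9], except that a black box may have several inputs:

$$\min_x\ c^\top x \tag{1a}$$
$$\text{s.t.}\quad \underline x\le x\le\bar x,\quad Ax\ge b,\quad x_{\mathcal I}\in\mathbb Z^{|\mathcal I|}, \tag{1b}$$
$$x_{d_0}=f_d(x_{d_1},\dots,x_{d_k})\quad\text{for all } d\in\mathcal D. \tag{1c}$$

The set $\mathcal D$ and all bounds are finite, and $k$ may depend on $d$. A *simulation* is one evaluation of one function $f_d$. When we discuss a single constraint, we write it as $y=f(x_1,\dots,x_k)$ with $x_i\in[l_i,u_i]$ and $l_i<u_i$.

**Definition 1.** Let $J$ be an open interval. A function $\varphi:J\to\mathbb R$ is a *Pick function* if it extends holomorphically to $J\cup(\mathbb C\setminus\mathbb R)$ with $\operatorname{Im}\varphi\ge0$ on the upper half-plane $\mathbb H$. A $C^\infty$ function $f$ on an open box $\Omega\subseteq\mathbb R^k$ is a *Pick map* if $f(\varphi_1,\dots,\varphi_k)$ is a Pick function for every curve $(\varphi_1,\dots,\varphi_k):J\to\Omega$ whose components are Pick functions.

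Constants and increasing Möbius maps are Pick functions. So are $\log t$ and $t^\gamma$ with $0\le\gamma\le1$ on $(0,\infty)$. Pick maps are nondecreasing in each variable.

By Löwner's theorem [16], the Pick functions are exactly the operator monotone functions. We use the following standard consequences; see [3, Chap. V].

**(P1)** Nonnegative linear combinations, compositions, and finite pointwise limits of Pick functions are Pick functions. A function that is Pick on every relatively compact open subinterval of $J$ is Pick on $J$.

**(P2)** For every Pick function $\varphi$ on $(-1,1)$ there is a finite measure $\nu\ge0$ on $[-1,1]$ with

$$\varphi(t)=\varphi(0)+\int\frac{t}{1-st}\,d\nu(s). \tag{2}$$

**Assumption 1.** *A number $\theta\in(0,1)$ is given. For every black box $f$ we are also given increasing Möbius maps $m_1,\dots,m_k$ on $(-1,1)$ with $m_i(0)=l_i$ and $m_i(\theta)=u_i$ such that*
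$$F(z):=f(m_1(z_1),\dots,m_k(z_k))$$
*is a Pick map on $(-1,1)^k$.*

In the coordinates $z$, the input box is $[0,\theta]^k$. The number $\theta$ measures how far the Pick property extends beyond this box.

**Example 1.** Let $f$ be a Pick map on $\prod_i(a_i,\infty)$ with $a_i<l_i$. The map $\mu_i(z)=l_i+2(l_i-a_i)z/(1-z)$ takes $(-1,1)$ onto $(a_i,\infty)$, and $\mu_i(\theta_i)=u_i$ holds for

$$\theta_i=\frac{u_i-l_i}{u_i+l_i-2a_i}. \tag{3}$$

Thus Assumption 1 holds for every $\theta\in[\max_i\theta_i,1)$ with $m_i(z)=\mu_i(z\theta_i/\theta)$. In our applications, one successful simulation at the input $a$ is enough to certify this situation.

**Example 2.** The simplest gas pipe model is $p'=-c/p$ with $c>0$. Its solution map $p_0\mapsto(p_0^2-2cL)^{1/2}$ is the conformal map of $\mathbb H$ onto $\mathbb H$ minus a vertical slit. It is a Pick function on $(\sqrt{2cL},\infty)$.

**Definition 2.** A point is *$\varepsilon$-feasible* if it satisfies (1b) and violates each equation (1c) by at most $\varepsilon$. An algorithm *solves* (1) *to accuracy $\varepsilon$* if it either correctly reports that (1) is infeasible, or returns an $\varepsilon$-feasible point whose objective value is at most the optimal value of (1).

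This is the guarantee of [9], except that we measure the residual instead of a squared distance to the graph. The optimal value of an infeasible problem is $+\infty$.

We now describe the treatment of one black box. With $\mathbf 1=(1,\dots,1)$, put

$$V=\max\{\varepsilon,\ F(\theta\mathbf 1)-F(0)\},\qquad \Lambda=\frac{V}{\theta(1-\theta)},$$

$$n=\left\lceil\frac{\log(8V/\varepsilon)}{\log(1/\theta)}\right\rceil,\qquad B=\left\lceil\log_2\frac{4V}{(1-\theta)\varepsilon}\right\rceil,\qquad \eta=\frac{\varepsilon}{48\,\Lambda\,(2k)^n n^{n+1}}. \tag{4}$$

Let $P$ be the polynomial of total degree at most $n$ that interpolates $F$ at the $\binom{k+n}{k}$ nodes $\eta\alpha$ with $\alpha\in\mathbb N_0^k$ and $|\alpha|\le n$. These nodes lie in $[0,\theta]^k$.

With $h=\theta2^{-B}$, we replace the constraint $y=f(x_1,\dots,x_k)$ by

$$\hat z_i=h\sum_{j=0}^{B-1}2^j\delta_{ij},\qquad \delta_{ij}\in\{0,1\}, \tag{5a}$$
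$$m_i(\hat z_i)\le x_i\le m_i(\hat z_i+h), \tag{5b}$$
$$|y-P(\hat z)|\le\varepsilon/2. \tag{5c}$$

This system has an exact MIP formulation. The denominators in (5b) have constant sign and can be cleared, which leaves the products $\hat z_ix_i$. Each nonconstant monomial of $P$ is the product of some $\hat z_i$ and a monomial of lower degree, and all monomials lie in $[0,1]$. By (5a), each of these products is a linear combination of $B$ products of a binary and a bounded variable. Such a product is described exactly by four linear inequalities [7].

The *master problem* consists of (1a), (1b), and this formulation of (5) for all $d\in\mathcal D$.

> **Algorithm 1.**
> *Input:* Problem (1), the data of Assumption 1, and $\varepsilon>0$.
> 1. For every black box, evaluate $F(0)$ and $F(\theta\mathbf 1)$ and compute the parameters (4).
> 2. For every black box, evaluate $F$ at the remaining nodes $\eta\alpha$ and compute $P$.
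> 3. Solve the master problem. If it is infeasible, report that (1) is infeasible. Otherwise, return the $x$-part of an optimal solution.

Before we analyze the algorithm, we relate it to earlier work. The method of [9] was extended to Lipschitz functions of one and of several variables in [21] and [8]. The worst-case bounds there are powers of $1/\varepsilon$ whose exponent grows with the number of inputs. Habeck, Pfetsch, and Ulbrich [10] treat gas networks with cycles by spatial branching, using convexity of discretization schemes. Buchheim, Kuhlmann, and Meyer [4] use concavity of elliptic solution operators for outer approximation. Convex dependence on initial values was studied in [12, 13], and Theorem 3 can be viewed as an infinite-order counterpart of those results.

It is well known that analytic functions can be approximated quickly once quantitative bounds are available; see [11] for one variable and [5] for parametric PDEs. Vybíral [22] used Taylor polynomials to obtain quasi-polynomial bounds in high dimension, assuming bounds on all directional derivatives. We use the same approximation device. Taylor model methods [14] compute a remainder by propagating intervals through the formula of the differential equation. In our setting, the remainder is bounded by two simulations.

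The closest use of Pick functions in optimization that we know of is due to Fawzi, Saunderson, and Parrilo [6]. They apply quadrature to the representing measure of a given operator monotone function of one variable and obtain small semidefinite approximations of its hypograph. Here the measure is unknown, the constraint is an equality, and there are many inputs. For Pick functions of several variables, see [1]. Scalar flows that preserve a disc or a half-plane are classical [2, 15]. We are not aware of earlier work that connects them with pipe flow or with simulation based optimization.

## 3. Convergence Results

The first lemma gives a remainder bound and a Lipschitz bound, neither of which depends on $k$.

**Lemma 1.** *Let $F$ be a Pick map on $(-1,1)^k$ and let $T_n$ be its Taylor polynomial of degree $n$ at $0$. For all $z,z'\in[0,\theta]^k$:*

*(a) $|F(z)-T_n(z)|\le\|z\|_\infty^n\,(F(z)-F(0))$;*

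*(b) $|F(z)-F(z')|\le\Lambda\|z-z'\|_\infty$.*

*Proof.* (a) Let $z\ne0$ and $w=z/\|z\|_\infty$. Since $0\le w_i\le1$, the function $\varphi(t)=F(tw)$ is Pick on $(-1,1)$. Its Taylor polynomial is $T_n(tw)$. Expanding the integrand in (2) gives

$$\varphi(t)-T_n(tw)=\int(st)^n\frac{t}{1-st}\,d\nu(s).$$

For $t=\|z\|_\infty$, the fraction is positive and $|st|\le t$. This proves (a).

(b) For a Pick function $\varphi$ on $(-1,1)$ we have $\varphi'(t)=\int(1-st)^{-2}d\nu(s)$. Comparing integrands and using $1+\theta\le1/(1-\theta)$ yields

$$\max\{\varphi'(0),\varphi'(\theta)\}\le\frac{\varphi(\theta)-\varphi(0)}{\theta(1-\theta)}.$$

We apply this to $\varphi_1(t)=F(tz/\theta)$ and $\varphi_2(t)=F(z+t(\mathbf 1-z/\theta))$. Both curves have nondecreasing affine components and stay in $(-1,1)^k$ for $|t|<1$. As $t$ runs from $0$ to $\theta$, the first joins $0$ to $z$ and the second joins $z$ to $\theta\mathbf 1$. Hence

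$$\sum_i\partial_iF(z)=\varphi_1'(\theta)+\varphi_2'(0)\le\frac{F(\theta\mathbf 1)-F(0)}{\theta(1-\theta)}\le\Lambda.$$

All partial derivatives are nonnegative, so (b) follows. ∎

**Lemma 2.** *Under Assumption 1, we have $|F-P|\le\varepsilon/4$ on $[0,\theta]^k$. This remains true if the values at the nodes have errors of at most $\delta=\Lambda(\eta n)^{n+1}$.*

*Proof.* By both parts of Lemma 1, $|F-T_n|\le\delta$ at the nodes. Thus the polynomial $Q=P-T_n$ is bounded by $2\delta$ there. Newton's formula with forward differences of step size $\eta$ reads

$$Q(z)=\sum_{|\alpha|\le n}\Delta^\alpha Q(0)\prod_i\binom{z_i/\eta}{\alpha_i}.$$

We have $|\Delta^\alpha Q(0)|\le2^{|\alpha|}\cdot2\delta$. Since $0\le z_i/\eta\le1/\eta$ and $n\le1/\eta$, the product is at most $\eta^{-|\alpha|}/\alpha!$ in absolute value. Therefore

$$|Q(z)|\le2\delta\sum_{j=0}^n\frac{(2k/\eta)^j}{j!}\le6\delta\,(2k/\eta)^n=\varepsilon/8.$$

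Finally, Lemma 1(a) gives $|F-T_n|\le\theta^nV\le\varepsilon/8$ on the whole box. ∎

**Theorem 1.** *Under Assumption 1, Algorithm 1 solves Problem (1) to accuracy $\varepsilon$. For a black box with $k$ inputs, it uses $\binom{k+n}{k}+1$ simulations, all inside the input box. This black box contributes $kB$ binary variables and $O\big(B\binom{k+n}{k}\big)$ continuous variables and constraints to the single MIP that is solved. For fixed $\theta$, both $n$ and $B$ are $O(\log(2V/\varepsilon))$.*

*Proof.* Let $x_i=m_i(z_i)$ with $z\in[0,\theta]^k$. Condition (5b) states that $\hat z\le z\le\hat z+h\mathbf 1$, and some grid point (5a) satisfies it. For every such grid point, Lemmas 1(b) and 2 give

$$|f(x_1,\dots,x_k)-P(\hat z)|\le\Lambda h+\varepsilon/4\le\varepsilon/2.$$

Hence every feasible point of (1) extends to a feasible point of the master problem. By the same estimate and (5c), every feasible point of the master problem is $\varepsilon$-feasible. This proves correctness. The counts follow from (4) and from the formulation of (5). ∎

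Since $\binom{k+n}{k}\le\min\{(n+1)^k,(k+1)^n\}$, the effort is polylogarithmic in $1/\varepsilon$ for fixed $k$, and polynomial in $k$ for fixed $V/\varepsilon$ and $\theta$.

The nodes $\eta\alpha$ are close together, and for fixed $\theta$ Lemma 2 asks for $O(n^2\log(2kn))$ correct digits. In the case $k=1$ of [9], Chebyshev nodes avoid this and also give a better rate.

**Proposition 1.** *Let Assumption 1 hold with $k=1$. Let $P$ interpolate $F$ at the $N\ge2$ zeros of the $N$th Chebyshev polynomial of $[0,\theta]$. Then*

$$|F-P|\le4\Lambda\left(\frac{1-\sqrt{1-\theta}}{1+\sqrt{1-\theta}}\right)^{N}\quad\text{on }[0,\theta].$$

*Simulation errors are amplified by a factor of at most $1+\frac2\pi\log N$.*

*Proof.* Let $\Pi(t)=\prod_j(t-t_j)$ be the node polynomial. The divided difference form of the interpolation error, applied under the integral in (2), gives

$$F(t)-P(t)=\Pi(t)\int\frac{s^{N-1}}{(1-st)\prod_j(1-st_j)}\,d\nu(s).$$

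The integrand is at most $1/((1-\theta)\Pi(1))$ in absolute value. By (2) at $t=\theta$, the mass of $\nu$ is at most $2V/\theta$. Moreover, $|\Pi(t)|/\Pi(1)$ is at most $1/\cosh(N\operatorname{arcosh}(2/\theta-1))$, which is at most twice the $N$th power in the claim. The last statement is the classical bound on the Lebesgue constant [20]. ∎

We turn to lower bounds. Fix $\theta$ and consider functions $F$ on $(-1,1)^k$ with input box $[0,\theta]^k$ and $F(\theta\mathbf 1)-F(0)\le1$.

Let $N_{\rm Pick}(k,\varepsilon)$ be the least $N$ for which some deterministic, possibly adaptive algorithm solves to accuracy $\varepsilon$ every instance of (1) whose black boxes are Pick maps of this form, using at most $N$ exact evaluations of each. Define $N_{\rm conc}(k,\varepsilon)$ in the same way for smooth, strictly concave functions that increase strictly in each variable.

For large $k$ we need the following auxiliary result.

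**Lemma 3.** *Split $n\ell$ indices into $n$ groups of size $\ell$. Let $\mathcal T$ be the family of the $M=\ell^n$ sets that contain exactly one index from each group. Let vectors $a_S\in\mathbb R^N$, $S\in\mathcal T$, be given, where $1\le N\le\frac16(\ell/9)^{n/4}$. Then there are $\omega\in[-1,1]^{\mathcal T}$ and $\zeta\in\{-1,1\}^{n\ell}$ with*

$$\sum_S\omega_Sa_S=0\qquad\text{and}\qquad\sum_S\omega_S\zeta^S\ge M/2,\qquad\text{where }\zeta^S=\prod_{i\in S}\zeta_i.$$

*Proof.* The bound on $N$ implies $M\ge4N$, so $R=\lfloor M/(4N)\rfloor$ satisfies $R\ge M/(8N)$. Choose disjoint families $\mathcal B_1,\dots,\mathcal B_R\subseteq\mathcal T$ one after the other. Among the vectors not chosen before, $\mathcal B_j$ indexes a basis of their span that has maximal volume. These families contain at most $RN\le M/4$ sets in total. Let $\mathcal U$ consist of the remaining sets.

By Cramer's rule and maximality, for every $S\in\mathcal U$ and every $j$ we have
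$$a_S=\sum_{S'\in\mathcal B_j}\gamma_{SS'}a_{S'}\qquad\text{with }|\gamma_{SS'}|\le1.$$
For a sign vector $\zeta$, define

$$\omega_S=\zeta^S\quad(S\in\mathcal U),\qquad\omega_{S'}=-\frac1R\sum_{S\in\mathcal U}\gamma_{SS'}\zeta^S\quad(S'\notin\mathcal U).$$

Then $\sum_S\omega_Sa_S=0$.

Now let $\zeta$ be uniformly random. Bonami's inequality [19, Chap. 9] states that $\mathbb E\,Q^4\le9^n(\mathbb E\,Q^2)^2$ for every multilinear polynomial $Q(\zeta)$ of degree at most $n$. Hence $\mathbb E\,\omega_{S'}^4\le9^nM^2/R^4$ for $S'\notin\mathcal U$. The probability that some $|\omega_{S'}|$ exceeds one is thus at most

$$\frac M4\cdot\frac{9^nM^2}{R^4}\le\frac{1024\cdot9^nN^4}{M}\le\frac{1024}{1296}<1.$$

So there is a $\zeta$ with $\omega\in[-1,1]^{\mathcal T}$. For this choice, $\sum_S\omega_S\zeta^S\ge3M/4-M/4=M/2$. ∎

**Theorem 2.** *There are $c,\varepsilon_0>0$, depending only on $\theta$, such that the following holds for all $k\ge1$ and $0<\varepsilon\le\varepsilon_0$ with $n=\lfloor c\log(1/\varepsilon)\rfloor$.*

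*(a) $N_{\rm conc}(k,\varepsilon)\ge(c/\varepsilon)^{k/2}$, even if simulations also return derivatives.*

*(b) $N_{\rm Pick}(k,\varepsilon)\ge\binom{k+n}{k}^{1/8}$. If $k\le n$, then $N_{\rm Pick}(k,\varepsilon)\ge\binom{k+n}{k}$.*

*Proof.* Consider the feasibility problem

$$z\in[0,\theta]^k,\quad y_0,y_1\in[-2,2],\quad y_0=F_0(z),\quad y_1=F(z),\quad y_1-y_0\ge3\varepsilon.$$

If $F=F_0$, there is no $\varepsilon$-feasible point, so the algorithm must report infeasibility. Let $z^1,\dots,z^N$ be the points at which it evaluates $F$ in this run. The algorithm is incorrect if the class contains an $F$ that gives the same answers at these points and exceeds $F_0$ by at least $3\varepsilon$ somewhere in $[0,\theta]^k$. The functions constructed below respect the bounds on $y_0$ and $y_1$.

(a) This is the standard bump argument; cf. [18]. Take $F_0(z)=\frac1{4k}\sum_i(3z_i-z_i^2)$. Its partial derivatives are at least $1/(4k)$, and its Hessian is $-1/(2k)$ times the identity. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and set

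$$F(z)=F_0(z)+3\varepsilon\,\chi\big(\|z-z^*\|_2^2/R^2\big).$$

The partial derivatives of the added term and the norm of its Hessian are $O(\varepsilon/R^2)$, uniformly in $k$. Thus $F$ belongs to the class if $\varepsilon\le1/6$ and $R^2=Ck\varepsilon$ with a large absolute constant $C$.

Since $z^*\in[0,\theta]^k$ is arbitrary, the closed balls of radius $R$ around $z^1,\dots,z^N$ must cover the box. Each ball has volume at most $(2\pi eR^2/k)^{k/2}$. Hence $N\ge(\theta^2/(2\pi eC\varepsilon))^{k/2}$.

(b) The function $t/(1+\sqrt{1-t^2})$ is Pick on $(-1,1)$ and maps $\mathbb H$ onto the upper half of the unit disc. Composing it with an increasing Möbius automorphism of $(-1,1)$, we obtain a Pick function $\psi$ with the same mapping property and $\psi([0,\theta])=[-\varrho,\varrho]$ for some $\varrho=\varrho(\theta)\in(0,1)$. Write $w_i=\psi(z_i)$, let $w^j$ correspond to $z^j$, and put

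$$F_0=\frac1{4k}\sum_iw_i,\qquad F=F_0+Q(w).$$

Here $Q=\sum_\alpha Q_\alpha w^\alpha$ is a real polynomial with

$$\sum_\alpha\alpha_i|Q_\alpha|\le\frac1{4k}\quad\text{for all } i. \tag{6}$$

For $|a|,|b|\le1$ we have $|\operatorname{Im}(ab)|\le|\operatorname{Im}a|+|\operatorname{Im}b|$. Hence $|\operatorname{Im}w^\alpha|\le\sum_i\alpha_i\operatorname{Im}w_i$ if all $w_i$ lie in the closed upper half disc. By (6), $\operatorname{Im}F\ge0$ there, so $F$ is a Pick map. Its variation on the box is at most $\varrho<1$.

It remains to find such a $Q$ that vanishes at $w^1,\dots,w^N$ and is large somewhere on $[-\varrho,\varrho]^k$. Let $n\ge1$ and let $K\ge10$ be an absolute constant fixed below. We write $C$ for a sufficiently large constant depending only on $\theta$.

*Case 1: $k\le Kn$.* Let $M=\binom{k+n}{k}\le(e(K+1))^n$ and suppose that $N<M$. Then some nonzero $Q$ of degree at most $n$ vanishes at all $w^j$. Scale it so that $\sum_\alpha|Q_\alpha|=1/(4kn)$, which implies (6). Let $H$ be the maximum of $|Q|$ on $[-\varrho,\varrho]^k$.

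Expand $Q(\varrho w)$ in the $M$ products of Chebyshev polynomials of total degree at most $n$. Each product has at most $n$ nonconstant factors, so its coefficient is at most $2^nH$ in absolute value. The absolute values of the monomial coefficients of each product sum to at most $3^n$. Therefore
$$\varrho^n/(4kn)\le M\,6^nH,$$
and so $H\ge C^{-n}$. After a possible change of sign, $Q$ attains the value $H$.

*Case 2: $k>Kn$.* Let $\ell=\lfloor k/n\rfloor$ and suppose that $N\le\frac16(\ell/9)^{n/4}$. Apply Lemma 3 with $a_S=((w^j)^S)_{j=1}^N$ and set

$$Q(w)=\frac1{8n\ell^n}\sum_{S\in\mathcal T}\omega_Sw^S.$$

Each index lies in at most $\ell^{n-1}$ sets and $n\ell\ge k/2$, so (6) holds. Moreover, $Q$ vanishes at all $w^j$, and $Q(\varrho\zeta)\ge\varrho^n/(16n)\ge C^{-n}$. For sufficiently large $K$, the admissible range of $N$ satisfies

$$\frac16\Big(\frac{\ell}{9}\Big)^{n/4}\ge\frac16\Big(\frac{k}{18n}\Big)^{n/4}\ge\Big(\frac{3k}{n}\Big)^{n/8}\ge\binom{k+n}{k}^{1/8}.$$

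Finally, choose $c\le1/(2\log C)$ small enough for (a), and choose $\varepsilon_0\le1/9$ so small that $n\ge1$. Then $C^{-n}\ge\sqrt\varepsilon\ge3\varepsilon$. In both cases the supposed bound on $N$ makes the algorithm incorrect. ∎

We end this section with two remarks. First, $\binom{k+jn}{k}\le\binom{k+n}{k}^j$, because every monomial of degree at most $jn$ is a product of $j$ monomials of degree at most $n$. For fixed $\theta$ and small $\varepsilon$, Theorems 1 and 2 therefore give

$$\log N_{\rm Pick}(k,\varepsilon)=\Theta\left(\log\binom{k+\lceil\log(1/\varepsilon)\rceil}{k}\right)\quad\text{uniformly in }k.$$

For fixed $k$ they give $N_{\rm Pick}(k,\varepsilon)=\Theta(\log^k(1/\varepsilon))$.

Second, the number $kB$ of binary variables has the optimal order, by the midpoint argument of [17]. Consider the Pick map $\frac1k\sum_iz_i/(1+z_i)$ with continuous inputs. If $\|z-z'\|_2^2>32k\varepsilon$, the midpoint of the two corresponding graph points has a residual larger than $\varepsilon$. A mixed-binary linear relaxation with residuals of at most $\varepsilon$ must thus assign different binary vectors to them. By the volume bound above, the box contains $(c/\varepsilon)^{k/2}$ points with such mutual distances.

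## 4. Applications

We first give a general criterion for the Pick property. We then apply it to two stationary pipe models and to two time-dependent problems.

### 4.1. Equations of Loewner Type

**Definition 3.** A $C^\infty$ function $g$ on an open interval $I$ is a *Loewner field* if it is a locally uniform limit of functions $v\mapsto\varphi(v)-\lambda v$, where $\varphi$ is Pick on $I$ and $\lambda\ge0$.

All Pick functions and all affine functions are Loewner fields. On $(0,\infty)$, so is $-v^\gamma$ for $1\le\gamma\le2$. To see this, note that for $s>0$ the function $-v^2/(v+s)=sv/(v+s)-v$ has the required form, and that

$$v^2=\lim_{s\to\infty}\frac{sv^2}{v+s},\qquad v^\gamma=\frac{\sin(\pi(\gamma-1))}{\pi}\int_0^\infty\frac{v^2s^{\gamma-2}}{v+s}\,ds\quad(1<\gamma<2).$$

Let $X$ be a compact metric space, and let $\mathcal L$ generate a strongly continuous semigroup $S(t)$ of positive operators on $C(X)$. A single point gives a scalar ODE, a finite set gives a network, and the closure of a domain gives a PDE. For inputs $x$ in an open box $\Omega\subseteq\mathbb R^k$, consider

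$$\partial_ty=\mathcal Ly+y^{1-r}\Big(\sum_ja_j(t)\,g_j(y^r)+\sum_ix_i\beta_i(t)\Big)+\sum_ix_i^{1/r}\gamma_i(t),\qquad y(0)^r=v_0+\sum_ix_iv_i. \tag{7}$$

We require the following.

- The exponent satisfies $r\ge1$. The finitely many $g_j$ are Loewner fields on an open interval $I$, and $I=(0,\infty)$ if $r>1$.
- The coefficients $a_j,\beta_i,\gamma_i:[0,T]\to C(X)$ are nonnegative and piecewise continuous.
- We have $v_0,\dots,v_k\in C(X)$ and $v_1,\dots,v_k\ge0$.
- We have $\gamma_i=0$ unless $x_i>0$ throughout $\Omega$.

A *solution* is a continuous function $y:[0,T]\times X\to I$ that satisfies the variation of constants formula for (7).

**Theorem 3.** *Suppose that these requirements hold and that (7) has a solution for every $x\in\Omega$. Let $\psi$ be a Pick function on $I$, and let $\mu\ge0$ be a finite Borel measure on $[0,T]\times X$. Then*

$$f(x)=\int\psi\big(y(t,\xi;x)^r\big)\,d\mu(t,\xi)$$

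*is a Pick map on $\Omega$. In particular, this holds for all point values of $y$ and $y^r$.*

*Proof.* Let $G(t,y)$ denote the right-hand side of (7) without $\mathcal Ly$.

*Step 1: Smoothness.* Solutions are unique by Gronwall's inequality. The variation of constants formula is a smooth equation for $(x,y)$ on an open subset of $\mathbb R^k\times C([0,T]\times X)$. Its derivative in $y$ is the identity minus a Volterra operator with bounded kernel, and is hence invertible. By the implicit function theorem, $y$ and $f$ are smooth in $x$.

Now let $x(s)$, $s\in J$, be a curve in $\Omega$ with Pick components. The integral defining $f$ is a limit of Riemann sums. By (P1), it thus suffices to show that $s\mapsto y(t_*,\xi;x(s))^r$ is Pick for fixed $t_*$ and $\xi$, on every open interval $J'$ with compact closure in $J$. This is clear for $t_*=0$, so let $t_*>0$.

The solutions for $s\in\overline{J'}$ form a compact set. Their values therefore lie in the interior of a compact interval $I_1\subset I$.

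*Step 2: A convergent scheme.* Let $\tau=t_*/N$ and $t_m=m\tau$. A bar denotes the integral of a coefficient over $[t_m,t_{m+1}]$. Choose $g_j^N=\varphi_j^N-\lambda_j^N\,\mathrm{id}$ as in Definition 3, converging to $g_j$ so slowly that $\tau\lambda_j^N\to0$. Put $Y_0=y(0)$ and

$$W_m=Y_m^r+r\Big(\sum_j\bar a_j\,g_j^N(Y_m^r)+\sum_ix_i\bar\beta_i\Big),\qquad Y_{m+1}=S(\tau)\Big(W_m^{1/r}+\sum_ix_i^{1/r}\bar\gamma_i\Big).$$

As long as $Y_m$ has values in $I_1$, Taylor expansion of the root gives

$$Y_{m+1}=S(\tau)\Big(Y_m+\int_{t_m}^{t_{m+1}}G(t,Y_m)\,dt\Big)+o(\tau),$$

uniformly in $m$ and $s$. The exact values $y(t_m)$ satisfy the same relation. Indeed, $y$ is uniformly continuous, and $S$ is strongly continuous uniformly on the relatively compact set of all $G(t,y(t))$.

Subtract the two recursions and unroll them. Since $S$ is bounded on $[0,T]$ and $G$ is Lipschitz on functions with values in $I_1$, the errors $e_m=\|Y_m-y(t_m)\|_\infty$ satisfy
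$$e_m\le C\tau\sum_{i<m}e_i+o(1).$$
By induction and the discrete Gronwall inequality, the iterates stay in $I_1$ for large $N$, and $Y_N\to y(t_*)$ for all $s\in J'$.

*Step 3: The scheme preserves the Pick property.* We first note that, for $r>1$, positive Pick functions $\varphi_i$, and weights $c_i\ge0$,

$$\Big(\sum_ic_i\varphi_i^{1/r}\Big)^r\quad\text{is a Pick function.} \tag{8}$$

Indeed, each $\varphi_i^{1/r}$ maps $\mathbb H$ into the sector $0\le\arg w<\pi/r$. This sector is closed under addition and positive scaling, and the $r$th power maps it into $\overline{\mathbb H}$. For $r=1$, statement (8) holds without positivity by (P1).

We claim that $Y_m(\xi)^r$ is a Pick function of $s$ for every $\xi$. This holds for $m=0$ because $v_i\ge0$ for $i\ge1$. Suppose that it holds for $m$. We have

$$W_m=\Big(1-r\sum_j\bar a_j\lambda_j^N\Big)Y_m^r+r\sum_j\bar a_j\,\varphi_j^N(Y_m^r)+r\sum_i\bar\beta_i\,x_i.$$

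For large $N$ all coefficients are nonnegative, so $W_m(\xi)$ is Pick by (P1). If $r>1$, it is also positive, because $W_m=Y_m^r+O(\tau)$.

By positivity of the semigroup, $w\mapsto(S(\tau)w)(\xi)$ is integration against a nonnegative measure. Thus $Y_{m+1}(\xi)^r$ is a pointwise limit of functions of the form (8), and it is Pick by (P1). This proves the claim. Letting $N\to\infty$ and applying (P1) once more completes the proof. ∎

For scalar equations $y'=g(y)$ with smooth $g$, the criterion is also locally necessary. If the flow maps $\varphi_\tau$ are Pick on a relatively compact subinterval for all small $\tau>0$, then $g=\lim_{\tau\to0}(\varphi_\tau-\mathrm{id})/\tau$ is a Loewner field there.

### 4.2. Stationary Gas Transport

The model of [9, Sec. 4.3] for a horizontal pipe with mass flux $q>0$ is

$$\big(p+q^2/\rho\big)'=-\kappa\,q^2/\rho,\qquad p=c_0^2\,\rho\,(1+\alpha p).$$

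Here $\kappa\ge0$ is the friction factor divided by twice the diameter, $c_0^2$ is the product of gas constant and temperature, and $1+\alpha p$ is the compressibility factor. We allow $\kappa$ to vary piecewise continuously along the pipe.

The flow is subsonic if $p>\sigma:=c_0q$. Eliminating $\rho$ gives

$$p'=-\kappa\sigma^2\,\frac{p(1+\alpha p)}{p^2-\sigma^2}=-\frac{\kappa\sigma^2}{2}\left(2\alpha+\frac{1+\alpha\sigma}{p-\sigma}+\frac{1-\alpha\sigma}{p+\sigma}\right). \tag{9}$$

For $|\alpha|\sigma\le1$, this is a backward chordal Loewner equation with driving points $\pm\sigma$ and a real drift. The condition is automatic in the setting of [9]. There $\alpha<0$, the flow is subsonic, and the compressibility factor is positive, so that $\sigma<p<1/|\alpha|$.

**Corollary 1.** *Let $|\alpha|\sigma\le1$, and suppose that the solution of (9) with inlet pressure $a$ is subsonic along the whole pipe. Then the map from inlet to outlet pressure defined by (9) is a Pick function on $(a,\infty)$.*

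*Proof.* Solutions that start above $a$ stay above the solution that starts at $a$. The right-hand side of (9) is bounded there, so they exist along the whole pipe. It is also a nonnegative multiple of a fixed Pick function on $I=(\sigma,\infty)$. Theorem 3 applies with $X$ a single point, $\mathcal L=0$, and $r=1$. ∎

The inlet pressures with a subsonic solution form an open set. Thus the tree network problem of [9] satisfies Assumption 1 whenever the physical assumptions made there hold on the closed ranges of inlet pressures. By Theorem 1, it can be solved with $O(\log(1/\varepsilon))$ simulations and binary variables per pipe.

The constants are moderate. Consider any series of such pipes with inlet pressures between 40 and 70 bar, and suppose that the flow is still subsonic for an inlet pressure of 20 bar. The composed map is Pick, formula (3) gives $\theta=3/7$, and $V\le70$ bar. By Proposition 1, ten exact simulations determine the map on the entire range to within $4\cdot10^{-6}$ bar. No further knowledge of the number, lengths, or roughness of the pipes is needed.

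For an ideal gas, that is, for $\alpha=0$, we can also treat slopes and unknown flows. A slope adds a term $-\omega p$ to the right-hand side of the momentum equation, where $\omega$ is piecewise continuous. We assume $|\omega|\le\kappa$. In transmission pipelines, $|\omega|$ is typically much smaller than $\kappa$.

The negative squared Mach number $w=-\sigma^2/p^2$ satisfies

$$w'=-2\kappa w+2(\kappa+\omega)\frac{w}{1+w},\qquad(\log p)'=\kappa-\frac{\kappa+\omega}{1+w}.$$

Neither equation contains $q$. Let $a\in(-1,0)$ be an initial value of $w$ with a subsonic solution. By the same comparison argument and Theorem 3, the quantity $\log p(L)-\log p(0)$ is a Pick function $f$ of $w(0)$ on $(a,\infty)$. For $w$ in a compact subinterval of $(a,0]$, the pipe law becomes

$$\log p_{\rm out}-\log p_{\rm in}=f(w),\qquad w\,p_{\rm in}^2=-c_0^2q^2,$$

and a binary variable can select the flow direction. After a shift to positive values, products of bounded variables can be expressed by linear equations and the Pick function $\log$. In this way, ideal gas networks with cycles also become instances of (1) with univariate black boxes that satisfy Assumption 1.

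### 4.3. Pipes with Elastic Walls

The stationary equation of [9, Sec. 4.2] for the relative cross section $a$ has the form

$$\big(c_1/a+c_2a^{\beta/2+1}\big)'=-c_3/a,$$

where $c_1,c_2,c_3>0$ for positive flow. In the variable $v=a^{\beta/2+2}$ it becomes

$$v'=-c-\frac{c\,v_*}{v-v_*}$$

with constants $c,v_*>0$. In the subcritical range $v>v_*$, this is again a Loewner equation, and the proof of Corollary 1 applies. The relation $a=v^{2/(\beta+4)}$ is one more Pick constraint.

### 4.4. Transient Direct Current Networks

Let $X$ be the node set of an arbitrary network with capacitances $C_\xi>0$ and line conductances $G_{\xi\xi'}\ge0$. Sources with voltages $E_\xi\ge0$ are attached through conductances $G_\xi\ge0$. For given positive initial values, the node voltages obey

$$C_\xi\,\dot y_\xi=\sum_{\xi'}G_{\xi\xi'}(y_{\xi'}-y_\xi)+G_\xi(E_\xi-y_\xi)+\frac{P_\xi(t)}{y_\xi}.$$

Let the inputs $x_i$ be the values of the piecewise constant power injections $P_\xi$, one for each controllable node and time period. Loads are negative injections. This is (7) with $r=2$. The source term corresponds to the field $g(v)=\sqrt v$, and the matrix $\mathcal L$ has nonnegative off-diagonal entries.

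Suppose that the voltages remain positive for one input vector $a$. By the comparison principle for cooperative systems, the solutions for larger inputs stay above this solution. The right-hand side grows at most linearly there, so these solutions exist on $[0,T]$. By Theorem 3, every voltage at every time is a Pick map on $\prod_i(a_i,\infty)$.

For example, let the loads be switchable within $[-\bar P_i,0]$, and suppose that the network does not collapse under the doubled loads $-2\bar P_i$. Then (3) gives $\theta=1/3$. The degree $n=\lceil\log_3(8V/\varepsilon)\rceil$ then suffices, whatever the topology and the horizon.

### 4.5. Semilinear Heat Equations

On a smooth bounded domain of any dimension, consider

$$\partial_ty=\Delta y+a(t,\xi)\,y-y^m+\sum_{i=1}^ku_i\,\gamma_i(t,\xi),\qquad m>1,$$

with homogeneous Neumann conditions and a positive continuous initial value. Let $a$ be continuous and let the source profiles $\gamma_i\ge0$ be as in Section 4.1. This includes the Fisher–KPP equation ($m=2$) and radiative cooling ($m=4$).

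Put $r=\max\{1,m-1\}$ and $x_i=u_i^r$. The equation then has the form (7) with the Loewner fields $\pm v$ and $-v^{1+(m-1)/r}$. Comparison with spatially constant sub- and supersolutions shows that a positive solution exists for all $u_i>0$. Hence all point values and nonnegative averages of $y$ are Pick maps of $x$ on $(0,\infty)^k$.

Suppose that the controls are bounded away from zero, with a ratio of at most $R$ between upper and lower bound. They may be continuous or restricted to discrete levels. By (3), Assumption 1 holds with
$$\theta=\frac{R^r-1}{R^r+1},$$
independently of the domain, the horizon, and $k$. The relations $u_i=x_i^{1/r}$ are Pick constraints as well.

For fixed $R$, $m$, and relative accuracy $\varepsilon/V$, Theorem 1 therefore replaces each such PDE output by a MIP of size polynomial in the number of controls, obtained from polynomially many simulations. The output may appear in upper bounds, lower bounds, and equalities.

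## 5. Conclusions

The stationary pipe equations that motivated simulation based mixed-integer optimization in [9] are Loewner equations. The resulting Pick property can be checked on the differential equation, just like concavity, and it persists in a class of network equations and parabolic PDEs. When it holds on a known neighborhood of the input box, $\binom{k+O(\log(1/\varepsilon))}{k}$ simulations suffice, whereas monotonicity and concavity alone can require $(c/\varepsilon)^{k/2}$. For deterministic methods on the class of Pick maps, our bound is optimal up to a constant power.

Several questions remain open. The transient gas equations are not of the form (7), and we make no claim about them. For many inputs our interpolation scheme needs simulations of high precision, and we have not determined how much precision is necessary. Finally, we have not tested the master problem numerically, and the strength of its linear relaxation will matter in practice.
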